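\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\Rbb{\mathbb{R}}
\def\Ebb{\mathbb{E}}
\def\U{\mathcal{U}}
\def\1{\mathbf{1}}
\def\RSS{\mathrm{RSS}}
\def\Rhet{R_{\mathrm{het}}}
\def\Rhom{R_{\mathrm{hom}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Estimating the Contamination Ratio in Linear Regression:\\ The Price of Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kanamori and Fujisawa proposed an estimator of the contamination ratio in regression. At the population level, it works both when the ratio is constant (homogeneous contamination) and when the ratio depends on the independent variable and its average is the target (heterogeneous contamination). We show that the two problems have very different limits in finite samples.

We study linear regression with $n$ observations, $d\leq n$ coefficients, normal errors of known variance, and the worst fixed design. Each response is an outlier with probability at most a fixed $\eta<1/2$, and $\varepsilon$ bounds the density-power overlap between the outliers and the target. Under heterogeneous contamination, the minimax error is of order $n^{-1/2}+\varepsilon+d/n$. Under homogeneous contamination, we prove a lower bound of order $n^{-1/2}+\varepsilon+e^{-Cn/d}$. We also construct a computationally expensive estimator for this case. Its error is $O(n^{-1/2}+e^{-\kappa n/d})$ for extreme outliers, meaning $\varepsilon\leq\exp(-n^a)$ with $a>0$ fixed, and $O(n^{-1/2}+\varepsilon^\kappa+e^{-\kappa\sqrt{n/d}})$ in general. Here $C,\kappa>0$ are constants. Hence, for extreme outliers, the sample size needed for the rate $n^{-1/2}$ is of order $d\log d$ in the homogeneous case and $d^2$ in the heterogeneous case.
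\end{abstract}

\section{Introduction}
\label{sec:intro}
When a dataset contains many outliers, their proportion is a quantity of interest in its own right. It measures the quality of the data, and it tells the analyst how many samples to set aside. In regression, an outlier is defined relative to an unknown regression function. The regression coefficients are then nuisance parameters, and one would like to know how much they cost.

Density-power weights \cite{basu98} are a standard way to suppress outliers. Fujisawa and Eguchi \cite{fe08} showed that a normalized form has a small bias under heavy contamination, provided that the outliers overlap little with the target density. Kanamori and Fujisawa \cite{kf13} multiplied the model by a free constant, and used this enlarged model to estimate the contamination ratio. For location-scale regression, they found that the same estimator targets the expected ratio when the contamination depends on the independent variable. Their analysis of this case treats the population score and neglects the overlap.

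Later work has studied the bias of the regression parameter under heterogeneous contamination \cite{kawashima23}, and Bayesian inference on the ratio \cite{fam26}. For the regression coefficients with contaminated responses, Chen et al.\ \cite{ckmy21} gave guarantees without distributional assumptions on the design, and Diakonikolas et al.\ \cite{dgkpx26} determined optimal rates and computational barriers. Mixing proportions without covariates have also been studied extensively; see, e.g., \cite{jincai07}. We know of no earlier minimax bounds for the contamination ratio in regression.

In this paper, we ask how far the estimator of \cite{kf13} can be improved. We consider linear regression with normal errors of known variance, an arbitrary fixed design, and outlier probabilities bounded by a fixed $\eta<1/2$. Let $n$ be the sample size, $d\leq n$ the dimension, and $\varepsilon$ the overlap.

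Under heterogeneous contamination, the minimax error is of order $n^{-1/2}+\varepsilon+d/n$. The estimator of \cite{kf13} with power $\gamma$ attains it when $\eta<1/(1+\sqrt{1+\gamma})$, and a clipped version does so for every $\eta<1/2$. The lower bound is elementary here. The main point is that the upper bound holds for every design, without the factor $\log(n/d)$ that general Vapnik--Chervonenkis bounds carry \cite{mn06}.

Under homogeneous contamination, a large improvement is possible. When the outliers are extreme, the term $d/n$ is replaced by $\exp\{-\Theta(n/d)\}$, and we prove both the upper and the lower bound. For general $\varepsilon$, our upper bound is weaker, with the terms $\varepsilon^\kappa$ and $\exp(-\kappa\sqrt{n/d})$. The lower bound needs a new construction, because the replicated design of Neyman and Scott \cite{ns48} turns out to be too easy.

Our upper bounds borrow three ideas. The reweighting of rows with high leverage is due to Cohen et al.\ \cite{cohen15}. The requirement that the retained rows form a majority in every direction follows Chen et al.\ \cite{ckmy21}; we use a truncated version that tolerates local failures. Counting configurations by a random sample that avoids their large coordinates goes back to Clarkson and Shor \cite{cs89} and Karger \cite{karger93}.

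Section~\ref{sec:model} defines the model and recalls the estimator based on the enlarged model. Section~\ref{sec:het} treats heterogeneous contamination, and Section~\ref{sec:hom} treats homogeneous contamination. Section~\ref{sec:conclusion} lists what remains open. The proofs are collected in the appendix.

We use the following notation. The standard normal density is $\phi$, and $[n]=\{1,\ldots,n\}$. The symmetric difference of sets is $J\triangle J'$. For a vector $u$ and an index set $J$, let
\begin{align*}
F_J(u)=\sum_{i\in J}\min\{1,u_i^2\}.
\end{align*}
The positive constants $C$ and $\kappa$ may change from line to line. Unless stated otherwise, they depend only on $\eta$ and $\gamma$.

\section{Contaminated Regression Models}
\label{sec:model}
In this section, we define the two estimation problems and the basic estimator.

\subsection{Minimax Risk}
Fix $\gamma>0$ and $0<\eta<1/2$. Let $1\leq d\leq n$ and $0<\varepsilon\leq1/2$. Given a design $x_1,\ldots,x_n\in\Rbb^d$, we observe independent responses $y_i$ with densities
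\begin{align}
\label{eq:model}
c_i\,\phi(y-x_i^T\beta_0)+(1-c_i)\,w_i(y),\qquad 1-\eta\leq c_i\leq1.
\end{align}
The coefficient $\beta_0\in\Rbb^d$, the ratios $c_i$ and the outlier densities $w_i$ are unknown. With $g(r)=e^{-\gamma r^2/2}$, the overlap condition is
\begin{align}
\label{eq:overlap}
\frac1n\sum_{i=1}^n\varepsilon_i\leq\varepsilon,\qquad
\varepsilon_i=(1-c_i)\int w_i(y)\,g(y-x_i^T\beta_0)\,dy.
\end{align}
Up to a constant factor, this is the term neglected in \cite[Section 4.2]{kf13}, evaluated at the target parameter. The condition holds, for example, if all outliers are at least $\{(2/\gamma)\log(1/\varepsilon)\}^{1/2}$ away from the regression function.

The target is $\bar c=n^{-1}\sum_ic_i$, so that $1-\bar c$ is the expected contamination ratio. Define
\begin{align*}
\Rhet=\sup_{x_1,\ldots,x_n}\ \inf_{\widehat c}\ \sup\ \Ebb|\widehat c-\bar c|,
\end{align*}
where the inner supremum is over all models that satisfy \eqref{eq:model} and \eqref{eq:overlap}. The estimator may use the design, $\eta$, $\gamma$ and $\varepsilon$. The risk $\Rhom$ is defined in the same way under the restriction $c_1=\cdots=c_n$.

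We write $r_i=y_i-x_i^T\beta_0$. The unobserved set of rows drawn from the normal component is denoted by $I$.

\subsection{Estimator based on the Enlarged Model}
For $B\geq1$, let $\psi(r)=\min\{1,Bg(r)\}$ and $\Psi(u)=\int\psi(r-u)\phi(r)dr$. Define
\begin{align}
\label{eq:kf}
\widehat c_B=\min\bigg\{1,\ \sup_{\beta\in\Rbb^d}\frac1{n\Psi(0)}\sum_{i=1}^n\psi(y_i-x_i^T\beta)\bigg\}.
\end{align}
For $B=1$, we have $\Psi(0)=(1+\gamma)^{-1/2}$. Then $\widehat c_1$ is the estimator of \cite{kf13}, obtained from the density-power score and the enlarged model $c\,\phi(y-x^T\beta)$. A larger $B$ flattens the top of the weight, and $\Psi(0)\to1$ as $B\to\infty$.

\section{Heterogeneous Contamination}
\label{sec:het}
Our first result shows that the worst-case error of \eqref{eq:kf} can be improved only by a constant factor.

\begin{theorem}
\label{thm:het}
We have
\begin{align*}
\kappa\Big(\frac1{\sqrt n}+\varepsilon+\frac dn\Big)\leq\Rhet\leq C\Big(\frac1{\sqrt n}+\varepsilon+\frac dn\Big).
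\end{align*}
If $(1-\eta)\Psi(0)>\eta$, the estimator $\widehat c_B$ attains the upper bound for every design, with a constant that also depends on $B$. In particular, this holds for $\widehat c_1$ when $\eta<1/(1+\sqrt{1+\gamma})$.
\end{theorem}

The proof is given in Appendix~\ref{app:het}. The lower bound uses the design with $x_i=e_i$, the $i$th unit vector, for $i\leq d$, and $x_i=0$ for $i>d$.

\begin{remark}
On this design, $\widehat c_B$ does not benefit from homogeneity. Let every $c_i$ equal $1-\eta$. The first $d$ rows are fitted exactly, so the supremum in \eqref{eq:kf} has mean at least $\bar c+\eta d/n$. Its standard deviation is $O(n^{-1/2})$. Hence $\Ebb|\widehat c_B-\bar c|\geq\eta d/n-O(n^{-1/2})$, however small $\varepsilon$ is.
\end{remark}

\section{Homogeneous Contamination}
\label{sec:hom}
When the ratio is constant, it can be estimated from any large set of rows chosen in advance. We first show that a cost of the nuisance parameters remains, and then construct an estimator that exploits this freedom.

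\subsection{Lower Bound}
\begin{theorem}
\label{thm:lower}
We have
\begin{align*}
\Rhom\geq\kappa\Big(\frac1{\sqrt n}+\varepsilon+e^{-Cn/d}\Big).
\end{align*}
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. Each coefficient is observed through $k=\lceil n/d\rceil$ rows of rapidly increasing magnitude, so that the $i$th row reports the first $i$ digits of the coefficient. We show that every distribution of such reports is a signed mixture of homogeneous models, with total weight $e^{O(k)}$. This produces two priors that have different ratios and the same law of the reports.

One may expect a simpler proof, since the outliers form a majority among $k$ replicates with probability $e^{-\Theta(k)}$. This limits the identification of individual outliers. It does not limit the estimation of their ratio, as the next remark shows.

\begin{remark}
\label{rem:replicates}
Let the design consist of $k$ copies of each $e_1,\ldots,e_d$, and let $c_i=c$. Put $t^2=\gamma^{-1}\log(1/\varepsilon)$ and let $\varepsilon\to0$. With probability tending to one, $|r_i|\leq t/4$ on $I$ and $|r_i|>t$ off $I$.

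Call a set of replicates separated if its responses are pairwise more than $t/2$ apart. On the event above, this means that the set contains at most one clean row and that its outliers are separated. Let $U_j$ be the fraction of separated $j$-subsets, averaged over the $d$ groups. Let $D_j$ be the mean of $U_j$ when every row is drawn from its $w_i$, so that $1=D_0=D_1\geq D_2\geq\cdots$. Up to terms that vanish with $\varepsilon$, we have $\Ebb U_j=(1-c)^jD_j+jc(1-c)^{j-1}D_{j-1}$. Therefore
\begin{align*}
\Ebb\sum_{j=0}^k\frac{(-z)^j}{j!}U_j=(1-cz)\sum_{j<k}b_j+b_k,\qquad b_j=\frac{\{-(1-c)z\}^jD_j}{j!}.
\end{align*}
For $1\leq z\leq1/(1-\eta)$, the alternating sum on the right is at least $(1-2\eta)/(1-\eta)$, and $|b_k|\leq1/k!$. Each $U_j$ has variance at most $1/d$. Choose $z$ in this interval to minimize the absolute value of the random polynomial. Then $1/z$ estimates $c$ with mean error $O(d^{-1/2}+1/k!)$. For large $k$ and $d\to\infty$, this is below the bound in Theorem~\ref{thm:lower}.
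\end{remark}

\subsection{Ratio Estimation using Layers of the Design}
The leverage of the coordinate $i$ in a linear space $\U$ of vectors is $\sup\{u_i^2: u\in\U,\ \|u\|\leq1\}$. We use the following known result.

\begin{lemma}[Cohen et al.\ \cite{cohen15}]
\label{lem:reweight}
For any finite family $x_i\in\Rbb^d$, $i\in T$, and any $\alpha>0$, there are weights $\omega_i\in[0,1]$ such that every leverage in $\{(\omega_ix_i^T\beta)_{i\in T}:\beta\in\Rbb^d\}$ is at most $\alpha$, and at most $d/\alpha$ of the weights differ from one.
\end{lemma}

Reweighting shrinks the outliers in the affected rows, so that they may no longer stand out. For this reason we apply the lemma repeatedly. Fix $\alpha>0$ and an integer $L\geq1$, and put $T_0=[n]$. For $l=0,\ldots,L-1$, apply Lemma~\ref{lem:reweight} to $T_l$. Let $\U_l$ be the resulting space, and let $T_{l+1}$ be the set of rows with weight one. These layers depend only on the design, and $|T_L|\geq n-Ld/\alpha$.

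Consider the layer $l$ with its weights $\omega_i$. For $J\subset T_l$, let
\begin{align*}
\RSS(J)=\min_{u\in\U_l}\sum_{i\in J}(\omega_iy_i-u_i)^2,
\end{align*}
and let $u^J$ be the minimizer of smallest norm. Put
\begin{align*}
\mu=\tfrac12-\eta,\qquad A=68/\mu^2,
\end{align*}
and take thresholds $s\geq1$ and $t=4A^\nu s$, where $\nu$ is a positive integer. The \emph{defect} $m_l(J)$ is the smallest $m\geq0$ for which the following three conditions hold.
\begin{enumerate}
\item[(i)] For every $J'\subset J$, we have $\RSS(J)-\RSS(J')\leq s^2(|J\setminus J'|+m)$.
\item[(ii)] With at most $m$ exceptions, the rows $i\in T_{l+1}$ satisfy $|y_i-u_i^J|\leq s$ if $i\in J$, and $|y_i-u_i^J|\geq t/2$ if $i\notin J$.
\item[(iii)] For every $u\in\U_l$,
\begin{align*}
F_{T_l\setminus J}(u/A)\leq\frac{1-\mu}2F_{T_l}(u/A)+\frac\mu4F_J(u)+m.
\end{align*}
\end{enumerate}
Condition (i) says that the fit does not hinge on a few rows. Condition (ii) says that the fit separates $J$ from its complement. Condition (iii) says that $J$ is nearly a majority in every direction and at every scale.

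The estimator is
\begin{align}
\label{eq:layer-est}
\widehat J\in\operatorname*{argmin}_{J\subset[n]}\ \sum_{l=0}^{L-1}2^{l-L}m_l(J\cap T_l),\qquad
\widetilde c=\frac{|\widehat J\cap T_L|}{|T_L|}.
\end{align}

\subsection{Theoretical Properties of the Estimator}
The analysis rests on two lemmas, proved in Appendix~\ref{app:upper}. The first says that the clean rows have a small defect. The second is deterministic. It says that two sets with small defects are closer on the next layer than on the current one.

\begin{lemma}
\label{lem:defect}
Under \eqref{eq:model} and \eqref{eq:overlap}, every layer satisfies
\begin{align*}
\Ebb\,m_l(I\cap T_l)\leq C+Cn\big(e^{-\kappa/\alpha}+e^{-s^2/4}+\varepsilon e^{\gamma t^2/2}\big).
\end{align*}
\end{lemma}

\begin{lemma}
\label{lem:contract}
Suppose that $\rho=2^{2-\nu}/\mu$ is at most $1/2$. Then, for all $J,K\subset T_l$,
\begin{align*}
|(J\triangle K)\cap T_{l+1}|\leq\rho\,|J\triangle K|+\frac3\mu\{m_l(J)+m_l(K)\}.
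\end{align*}
\end{lemma}

Apply Lemma~\ref{lem:contract} to $\widehat J\cap T_l$ and $I\cap T_l$ for $l=0,\ldots,L-1$. The criterion in \eqref{eq:layer-est} is no larger at $\widehat J$ than at $I$. Hence $|(\widehat J\triangle I)\cap T_L|$ is at most $\rho^Ln$ plus $12/\mu$ times the criterion at $I$. By Lemma~\ref{lem:defect},
\begin{align}
\label{eq:master}
\frac1n\Ebb|(\widehat J\triangle I)\cap T_L|
\leq\rho^L+C\Big(\frac1n+e^{-\kappa/\alpha}+e^{-s^2/4}+\varepsilon e^{\gamma t^2/2}\Big).
\end{align}
A choice of the tuning parameters now gives the upper bound.

\begin{theorem}
\label{thm:upper}
The following bounds hold.
\begin{enumerate}
\item Let $a>0$ and suppose that $\varepsilon\leq\exp(-n^a)$. With constants that also depend on $a$,
\begin{align*}
\Rhom\leq C\Big(\frac1{\sqrt n}+e^{-\kappa n/d}\Big).
\end{align*}
\item For every $0<\varepsilon\leq1/2$,
\begin{align*}
\Rhom\leq C\Big(\frac1{\sqrt n}+\varepsilon^\kappa+e^{-\kappa\sqrt{n/d}}\Big).
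\end{align*}
\end{enumerate}
\end{theorem}

The first statement covers outliers whose distance from the regression function is any fixed positive power of $n$. In this regime, Theorems~\ref{thm:lower} and~\ref{thm:upper} agree up to constants, including the one in the exponent. The rate $n^{-1/2}$ holds when $n\geq Cd\log d$, and it fails as $d\to\infty$ when $n\leq\kappa d\log d$. By the second statement, $n\geq Cd\log^2d$ suffices under the weaker condition $\varepsilon\leq n^{-C}$. Under heterogeneous contamination, the same rate requires $n$ of order at least $d^2$, however small $\varepsilon$ is.

\begin{remark}
The bound \eqref{eq:master} does not use homogeneity. If all leverages of the original design are at most $\alpha$, we can take every weight equal to one and $L=n$, so that $T_L=[n]$. With the thresholds used for the second statement, $\Ebb|\widetilde c-\bar c|\leq C(n^{-1/2}+\varepsilon^\kappa+e^{-\kappa/\alpha})$ under heterogeneous contamination too. Thus, for extreme outliers, the price of heterogeneity comes from the rows with high leverage.
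\end{remark}

\begin{remark}
\label{rem:random}
In \cite{kf13}, the $x_i$ are drawn independently from a distribution $q$, and the target is $\int c_0(x)\,q(dx)$. Our upper bounds carry over for every $q$ when \eqref{eq:overlap} holds in expectation. Indeed, one can condition on the design, because Theorem~\ref{thm:het} and \eqref{eq:master} are affine in the overlap. The change of target costs at most $n^{-1/2}$. The lower bound in Theorem~\ref{thm:het} also carries over; see Appendix~\ref{app:het}. The exponential term in Theorem~\ref{thm:lower} is proved only for fixed designs.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
We studied the estimation of the contamination ratio in normal linear regression with known variance and an arbitrary fixed design. Under heterogeneous contamination, the enlarged model is minimax optimal up to a constant, after clipping if necessary. Under homogeneous contamination with extreme outliers, its error term $d/n$ can be reduced to $\exp\{-\Theta(n/d)\}$, and no further.

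Our homogeneous bounds do not match when the overlap is only moderately small. There remains a gap between $\varepsilon$ and $\varepsilon^\kappa$, and between the exponents $n/d$ and $\sqrt{n/d}$. The lower bounds also apply when the variance is unknown, but we have not extended the upper bounds to that case. Finally, \eqref{eq:kf} and \eqref{eq:layer-est} require global optimization, and we do not know whether their rates can be attained in polynomial time.

\appendix

\section{Preliminaries}
\label{app:prelim}
We collect four standard facts. Gaussian concentration and the Sudakov--Fernique inequality are also used; see \cite{blm13}.

\paragraph{Two priors.}
Suppose that $\bar c$ is constant under each of two priors, and that the two values differ by $\delta$. If the marginal laws of the data are within total variation distance $1/2$, every estimator has maximum risk at least $\delta/4$. This is Le Cam's inequality.

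\paragraph{Counting.}
Let $V\subset\Rbb^N$ be a subspace of dimension at most $k$, and fix $r\in\Rbb^N$ and $h\geq0$. For every $b\geq0$,
\begin{align}
\label{eq:count}
\#\big\{\{i:|r_i-u_i|\leq h\}:u\in V\big\}\leq\bigg\{\sum_{j\leq k}\binom Nj\bigg\}^2\leq\exp(2bk+2Ne^{-b}).
\end{align}
Indeed, each set is the intersection of $\{i:u_i\leq r_i+h\}$ and $\{i:u_i\geq r_i-h\}$. Both families have VC dimension at most $k$, so Sauer's lemma applies. The sum of binomial coefficients is at most $e^{bk}(1+e^{-b})^N$.

\paragraph{Leverages.}
Let $\U\subset\Rbb^T$ have dimension at most $d$. Using an orthonormal basis, write its elements as $u=(a_i^Tv)_{i\in T}$. Put $\Gamma_S=\sum_{i\in S}a_ia_i^T$. Then $\Gamma_T$ is the identity, and $\|a_i\|^2$ is the leverage of $i$. Define
\begin{align*}
\tau_i(S)=\sup\Big\{u_i^2:u\in\U,\ \sum_{j\in S}u_j^2\leq1\Big\}.
\end{align*}
This equals $a_i^T\Gamma_S^+a_i$ if $a_i$ lies in the range of $\Gamma_S$, and $\infty$ otherwise. With the convention $\infty/\infty=1$,
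\begin{align}
\label{eq:leverage}
\sum_{i\in S}\tau_i(S)\leq d,\qquad
\tau_i(S\cup\{i\})=\frac{\tau_i(S)}{1+\tau_i(S)}\quad(i\notin S).
\end{align}

\paragraph{Small eigenvalues.}
Suppose that $\|a_i\|^2\leq\alpha$ for all $i$, and that $S$ contains the rows independently with probabilities at least $p$. The matrix Chernoff bound in trace form \cite[Lemmas 3.4 and 5.8]{tropp12} gives $\Ebb\,\mathrm{tr}\exp(-\Gamma_S/\alpha)\leq d\exp\{-(1-e^{-1})p/\alpha\}$. Since $1-e^{-1}-1/2>1/8$,
\begin{align}
\label{eq:chernoff}
\Ebb\,\#\{\text{eigenvalues of }\Gamma_S\text{ that are at most }p/2\}\leq d\,e^{-p/(8\alpha)}.
\end{align}

\section{Proof of Theorem~\ref{thm:het}}
\label{app:het}
\begin{proof}[Proof of the lower bound]
It suffices to treat the three terms separately. A normal density of unit variance, centered at distance $t$ from $x_i^T\beta_0$, has overlap at most $\exp\{-\gamma t^2/(2+2\gamma)\}$. Choose $t$ so large that this is below $\varepsilon$.

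For the term $\varepsilon$, let $\beta_0=0$. The model with $c_i=1$ has the same law as the model with $c_i=1-\min\{\eta,\varepsilon\}$ and $w_i=\phi$.

For the term $n^{-1/2}$, let $\beta_0=0$ and $w_i(y)=\phi(y-t)$. Compare $1-c_i=\eta$ with $1-c_i=\eta\{1-1/(2\sqrt n)\}$. The Kullback--Leibler divergence between the laws of $I$ is at most $1/4$, so the total variation distance is below $1/2$. Both of these constructions are homogeneous.

For the term $d/n$, let $x_i=e_i$ for $i\leq d$ and $x_i=0$ otherwise. Draw $\beta_0$ with independent $N(0,M^2)$ coordinates. Under the first prior, every $c_i$ is one. Under the second, the rows $i\leq d$ have $c_i=1-\eta$ and $w_i(y)=\phi(y-x_i^T\beta_0-t)$, and the other rows are clean. The targets differ by $\eta d/n$, and the total variation distance tends to zero as $M\to\infty$.

For the random design in Remark~\ref{rem:random}, let $x_i$ be standard normal with probability $d/(4n)$ and zero otherwise, and contaminate only the nonzero rows. With probability at least $3/4$, these rows are linearly independent. On that event the same limit applies, and the targets differ by $\eta d/(4n)$.
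\end{proof}

\begin{proof}[Proof of the upper bound]
Fix $B$ with $(1-\eta)\Psi(0)>\eta$. Let $\U=\{(x_i^Tv)_{i\in[n]}:v\in\Rbb^d\}$ and $F=F_{[n]}$. Put $f_i(z)=\psi(r_i-z)-\psi(r_i)$. These functions are uniformly Lipschitz, and $|f_i(z)|\leq C\min\{1,|z|\}$.

\emph{Step 1: the mean.} We show that, for some $\kappa_1>0$ and all $z\in\Rbb$,
\begin{align}
\label{eq:drift}
\Ebb f_i(z)\leq-\kappa_1\min\{1,z^2\}+C\varepsilon_i.
\end{align}
The function $\psi$ is a mixture of indicators of symmetric intervals. Hence $\Psi$ is even, decreases strictly to zero on $[0,\infty)$, and has $\Psi''(0)<0$. This gives $\Psi(0)-\Psi(z)\geq\kappa\min\{1,z^2\}$. Moreover,
\begin{align*}
\Ebb f_i(z)\leq-(1-\eta)\{\Psi(0)-\Psi(z)\}+(1-c_i)\int w_i(y)\psi(y-x_i^T\beta_0-z)\,dy.
\end{align*}
The last term is at most $\eta$. So \eqref{eq:drift} holds for $|z|\geq z_0$, where $z_0\geq1$ is a large constant.

For $|z|\leq z_0$ and any $\delta>0$, we have $g(r-z)\leq C_\delta g(r)+\delta z^2$ for all $r$. For large $|r|$, this holds because the derivative of $\sqrt g$ tends to zero. For bounded $|r|$, it holds because $g(r)$ is bounded below. Using $\psi\leq Bg$ and a small $\delta$, we obtain \eqref{eq:drift}.

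Define
\begin{align*}
Z=\sup_{u\in\U}\Big[\sum_i\{f_i(u_i)-\Ebb f_i(u_i)\}-\kappa_1F(u)\Big].
\end{align*}
By \eqref{eq:drift},
\begin{align*}
0\leq\sup_\beta\sum_i\psi(y_i-x_i^T\beta)-\sum_i\psi(r_i)\leq Z+Cn\varepsilon.
\end{align*}
Also $\Ebb|n^{-1}\sum_i\psi(r_i)-\bar c\,\Psi(0)|\leq n^{-1/2}+B\varepsilon$. It remains to prove $\Ebb Z\leq Cd$.

Let $\xi_i$ be independent standard normal variables, and let $X(u)=\sum_i\xi_if_i(u_i)$. Symmetrization and Jensen's inequality give
\begin{align*}
\Ebb Z\leq\sqrt{2\pi}\ \Ebb\sup_{u\in\U}\{X(u)-\kappa_2F(u)\},\qquad\kappa_2=\kappa_1/\sqrt{2\pi}.
\end{align*}
From now on we condition on the $r_i$.

\emph{Step 2: a local bound.} Let $Y_j=\sup\{X(u):u\in\U,\ F(u)\leq j\}$. We claim that
\begin{align}
\label{eq:width}
\Ebb Y_j\leq C\sqrt{dj\log(j/d)}\qquad(j\geq2d).
\end{align}
Call $S\subset[n]$ good if $N(S)=\sum_i\min\{1,\tau_i(S)\}\leq12j$. Let $Y_{j,S}$ be the supremum defining $Y_j$, under the additional restriction $\sum_{i\in S}u_i^2\leq4d$.

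For a good $S$, split the rows into two parts. By the Sudakov--Fernique inequality, the rows with $\tau_i(S)\leq1$ contribute at most
\begin{align*}
C\,\Ebb\sup_{v^T\Gamma_Sv\leq4d}\ \sum_{i:\,\tau_i(S)\leq1}\xi_ia_i^Tv\leq C\sqrt{d\,N(S)}
\end{align*}
to $\Ebb Y_{j,S}$. There are at most $12j$ other rows. For these, write $\psi$ as a mixture of indicators, apply \eqref{eq:count} with $b=\log(j/d)$, and use the usual bound for the maximum of finitely many normal variables. The terms $\xi_i\psi(r_i)$ do not depend on $u$ and have mean zero. Altogether, $\Ebb Y_{j,S}\leq C\sqrt{dj\log(j/d)}$.

Now let $S$ contain each row independently with probability $p=d/j\leq1/2$. Fix $u$ with $F(u)\leq j$, and put $D=\{i:|u_i|>1\}$. The event $S\cap D=\emptyset$ has probability at least $e^{-2pj}=e^{-2d}$. Given this event, $\sum_{i\in S}u_i^2$ has mean at most $d$. By \eqref{eq:leverage}, the conditional mean of $N(S)$ is at most
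\begin{align*}
|D|+2\,\Ebb\sum_{i\notin D}\tau_i(S\cup\{i\})=|D|+\frac2p\,\Ebb\sum_{i\in S}\tau_i(S)\leq3j.
\end{align*}
By Markov's inequality, with probability at least $e^{-2d}/2$ the set $S$ is good and $\sum_{i\in S}u_i^2\leq4d$. Since $u$ was arbitrary, for every $\lambda>0$,
\begin{align*}
e^{\lambda Y_j}\leq2e^{2d}\,\Ebb_S\big[\1[S\text{ is good}]\,e^{\lambda Y_{j,S}}\big].
\end{align*}
Each $Y_{j,S}$ is a $C\sqrt j$-Lipschitz function of $(\xi_i)$. Gaussian concentration gives $\Ebb e^{\lambda Y_{j,S}}\leq\exp(\lambda\Ebb Y_{j,S}+C\lambda^2j)$. Taking $\lambda=\sqrt{d/j}$ proves \eqref{eq:width}.

\emph{Step 3: peeling.} By \eqref{eq:width}, we can choose $j_0=Cd$ such that $\Ebb Y_j\leq\kappa_2j/4$ for all $j\geq j_0$. With $j_k=2^kj_0$,
\begin{align*}
\sup_{u\in\U}\{X(u)-\kappa_2F(u)\}\leq Y_{j_0}+\sum_{k\geq1}(Y_{j_k}-\kappa_2j_k/2)_+.
\end{align*}
By Gaussian concentration, the $k$th summand has mean at most $C\sqrt{j_k}\,e^{-\kappa j_k}$. The total mean is therefore at most $Cd$.
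\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
\begin{proof}
The terms $n^{-1/2}$ and $\varepsilon$ were obtained with homogeneous models in Appendix~\ref{app:het}. For the remaining term, put
\begin{align*}
k=\lceil n/d\rceil,\qquad c=1-\eta,\qquad H=\frac2{\eta(1-2\eta)},\qquad\delta=\frac1{4kH^k}.
\end{align*}
Then $c+\delta\leq1$ and $\delta\geq e^{-Cn/d}$.

\emph{Step 1: a finite model.} A report is a sequence $o=(o_1,\ldots,o_k)$ with $o_i\in\{0,1\}^i$. We write $[\,\cdot\,]$ for a point mass. For $b\in\{0,1\}^k$, let $b|i$ be its prefix of length $i$. A parameter $\vartheta=(b,z)$ consists of such a string $b$ and a report $z$ with $z_i\neq b|i$ for all $i$. Define
\begin{align*}
P_{c',\vartheta}=\bigotimes_{i=1}^k\big(c'[b|i]+(1-c')[z_i]\big).
\end{align*}
We claim that every point mass $[o]$ is a linear combination of the $P_{c,\vartheta}$ whose coefficients have absolute sum at most $H^k$.

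Consider a prefix of length $i-1$, and let $e,e'$ be its two extensions to length $i$. Since $c^2-\eta^2=1-2\eta$,
\begin{align*}
[e]=\frac{c\,(c[e]+\eta[e'])-\eta\,(c[e']+\eta[e])}{1-2\eta},\qquad
[o_i]=\frac{(c[e]+\eta[o_i])-c[e]}{\eta}\quad(o_i\neq e).
\end{align*}
Thus, whatever the prefix is, $[o_i]$ is a combination of measures $c[f]+\eta[f']$ in which $f$ extends the prefix and $f'\neq f$. The coefficients have absolute sum at most $H$. Expand $[o_1],\ldots,[o_k]$ in this order, using in each term the prefix chosen by the earlier factors. This proves the claim.

\emph{Step 2: two priors.} The signed measure $P_{c+\delta,\vartheta}-P_{c,\vartheta}$ has total absolute mass at most $2k\delta$. By Step 1, there is a matrix $G$ with
\begin{align*}
P_{c+\delta,\vartheta}=P_{c,\vartheta}+\sum_{\vartheta'}G_{\vartheta\vartheta'}P_{c,\vartheta'},\qquad
\sum_{\vartheta'}|G_{\vartheta\vartheta'}|\leq\frac12.
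\end{align*}
Let $|G|$ be the matrix of absolute values, and let $\pi$ be any probability row vector. Let $\pi_1$ be the convergent series $\sum_{j\geq0}\pi|G|^j$, normalized to have sum one. Then $\pi_1|G|\leq\pi_1$ in every coordinate, so $\pi_0=\pi_1+\pi_1G$ is non-negative. By construction,
\begin{align}
\label{eq:match}
\sum_\vartheta\pi_1(\vartheta)P_{c+\delta,\vartheta}=\sum_\vartheta\pi_0(\vartheta)P_{c,\vartheta}.
\end{align}
Comparing total masses shows that $\pi_0$ is also a probability vector.

\emph{Step 3: embedding in regression.} Take $t>0$ and an integer $M\geq3$. In dimension one, let
\begin{align*}
x_i=tM^i,\qquad\beta_0=\sum_{j=1}^kb_jM^{-j},\qquad
\ell(f)=t\sum_{j=1}^if_jM^{i-j}\quad(f\in\{0,1\}^i),
\end{align*}
and let $w_i(y)=\phi(y-\ell(z_i))$. Distinct strings of the same length have values of $\ell$ at least $t$ apart, and $|x_i\beta_0-\ell(b|i)|\leq t/(M-1)$. Hence each $w_i$ is centered at least $t/2$ away from $x_i\beta_0$. Fix $t$ so large that \eqref{eq:overlap} holds.

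Use one copy of this design on each of the $d$ coordinate axes, and keep $n$ of the $kd$ rows. Under the first prior, the ratio is $c$ and the $d$ parameters $\vartheta$ are drawn independently from $\pi_0$. Under the second, the ratio is $c+\delta$ and they are drawn independently from $\pi_1$. Both priors are supported on homogeneous models.

Moving each clean component from $x_i\beta_0$ to $\ell(b|i)$ changes either law of the data by at most $nt/(M-1)$ in total variation. After this move, each response is $\ell(o_i)$ plus independent standard normal noise, so the two laws coincide by \eqref{eq:match}. For large $M$, Le Cam's inequality gives $\Rhom\geq\delta/4$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:defect} and~\ref{lem:contract} and Theorem~\ref{thm:upper}}
\label{app:upper}
In the first two proofs we fix a layer, and write $T=T_l$ and $\U=\U_l$. We use the vectors $a_i$ of Appendix~\ref{app:prelim}, which satisfy $\|a_i\|^2\leq\alpha$.

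\begin{proof}[Proof of Lemma~\ref{lem:defect}]
Write $I$ for $I\cap T$. It suffices to bound the mean of the smallest admissible $m$ for each condition separately. Given $I$, the weighted noise $(\omega_ir_i)_{i\in I}$ is a centered normal vector whose covariance is at most the identity.

\emph{Condition (i).} Deleting a row is equivalent to adding its indicator as a regressor. Hence, for $J'\subset I$, the difference $\RSS(I)-\RSS(J')$ is the squared norm of an orthogonal projection of the weighted noise, of rank at most $|I\setminus J'|$. Its moment generating function at $1/4$ is at most $2^{|I\setminus J'|/2}$. Summing over $J'$ gives
\begin{align*}
\Ebb\,e^{s^2m/4}\leq(1+\sqrt2\,e^{-s^2/4})^n.
\end{align*}
By Jensen's inequality and $s\geq1$, we get $\Ebb m\leq6ne^{-s^2/4}$.

\emph{Condition (ii).} For $i\in I\cap T_{l+1}$, the residual $y_i-u_i^I$ is centered normal with variance at most one, given $I$. It exceeds $s$ in absolute value with probability at most $2e^{-s^2/2}$.

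By \eqref{eq:overlap}, the expected number of outliers with $|r_i|\leq t$ is at most $n\varepsilon e^{\gamma t^2/2}$. If $i\in T_{l+1}\setminus I$ and $\tau_i(I)\leq1$, then $u_i^I-x_i^T\beta_0$ is centered normal with variance at most one. It exceeds $t/2\geq s$ in absolute value with probability at most $2e^{-s^2/2}$.

It remains to count the rows $i\notin I$ with $\tau_i(I)>1$. We may assume $\alpha\leq1/16$, since otherwise the bound $n$ suffices. Thin $I$ to a set $S$ that contains each row independently with probability exactly $1/2$. The count can only increase. By the symmetry between $i\in S$ and $i\notin S$, and by \eqref{eq:leverage},
\begin{align*}
\Ebb\,\#\{i\notin S:\tau_i(S)>1\}=\Ebb\,\#\{i\in S:\tau_i(S)>1/2\}.
\end{align*}
The eigenvalues of $\Gamma_S$ above $1/4$ contribute at most $4\alpha\leq1/4$ to each $\tau_i(S)$. Every other eigenvalue contributes at most one to $\sum_{i\in S}\tau_i(S)$. By \eqref{eq:chernoff}, the expected count is at most $4d\,e^{-1/(16\alpha)}$.

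\emph{Condition (iii).} Put $p=1/A=\mu^2/68$ and $b=p/\alpha$. Let $\zeta_i=\1[i\notin I]-\eta-\mu/4$. By Hoeffding's lemma, $\Ebb e^{2\mu\zeta_i}\leq1$.

For $S\subset T$, let $V_S$ be the span of the eigenvectors of $\Gamma_{S\cap I}$ with eigenvalue at most $p/8$, and let $k_S=\dim V_S$. Let $k_S'$ be the number of eigenvalues of $\Gamma_{S\cap I}$ that are at most $p/4$. Define
\begin{align*}
M_S=\max_{v\in V_S}\sum_{i\notin S}\zeta_i\,\1[|a_i^Tv|>1].
\end{align*}
Let $S$ contain each row with probability $p$, independently of the other rows and of $I$. Write $\Ebb_S$ for the mean over $S$ alone, and set
\begin{align*}
W=\Ebb_S\exp(2\mu M_S-2bk_S-2ne^{-b}),\qquad
Z_0=W+2b\,\Ebb_Sk_S'+2ne^{-b}.
\end{align*}
Given $S$ and $S\cap I$, the space $V_S$ is fixed, and the $\zeta_i$ with $i\notin S$ keep their original independent laws. Hence \eqref{eq:count} gives $\Ebb W\leq1$. The set $S\cap I$ has inclusion probabilities at least $p/2$, so \eqref{eq:chernoff} gives $\Ebb k_S'\leq de^{-b/16}$. Thus $\Ebb Z_0\leq1+Cne^{-\kappa/\alpha}$. We show that (iii) holds with $m=Z_0/(2\mu)$.

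Fix $I$ and $u=(a_i^Tv)_{i\in T}$. Let $j=F_I(u)$ and $D=\{i\in I:|u_i|>1\}$, so that $|D|\leq j$. The set $R=S\setminus D$ has the law of $S$ given $S\cap D=\emptyset$, and this event has probability at least $e^{-2pj}$. By Jensen's inequality,
\begin{align*}
\Ebb_S[2\mu M_R-2bk_R-2ne^{-b}]\leq2pj+\log W.
\end{align*}
The matrix $\Gamma_{S\cap I}-\Gamma_{R\cap I}$ is positive semidefinite, with trace at most $\alpha|S\cap D|$. Its quadratic form is at least $p/8$ on the unit vectors of a subspace of dimension at least $k_R-k_S'$. Therefore $\Ebb_Sk_R\leq\Ebb_Sk_S'+8\alpha j$. Using $\log W\leq W$ and $b\alpha=p$, we obtain
\begin{align}
\label{eq:MR}
2\mu\,\Ebb_SM_R\leq18pj+Z_0.
\end{align}

Decompose $v=v'+v''$, where $v'\in V_R$ and $v''\perp V_R$. Then
\begin{align}
\label{eq:remainder}
\Ebb_S\|v''\|^2\leq\frac8p\,\Ebb_S\sum_{i\in R\cap I}u_i^2\leq8j.
\end{align}
Put $h_i=\min\{1,(a_i^Tv/A)^2\}$, and define $h_i'$ in the same way from $v'$. For $0<z<1$, the set $\{i\notin R:h_i'>z\}$ is one of the sets in the definition of $M_R$. Integrating over $z$ gives $\sum_{i\notin R}\zeta_ih_i'\leq M_R$. Moreover, $|\sqrt{h_i}-\sqrt{h_i'}|\leq p|a_i^Tv''|$, which implies
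\begin{align*}
|h_i-h_i'|\leq2p\sqrt{h_i}\,|a_i^Tv''|+p^2(a_i^Tv'')^2\leq ph_i+2p(a_i^Tv'')^2.
\end{align*}
Since $|\zeta_i|\leq1$ and $\sum_i(a_i^Tv'')^2=\|v''\|^2$,
\begin{align*}
\sum_{i\in T}\zeta_ih_i\leq\sum_{i\in S}h_i+M_R+p\sum_{i\in T}h_i+2p\|v''\|^2.
\end{align*}
Take the mean over $S$, and use \eqref{eq:MR} and \eqref{eq:remainder}. The result is
\begin{align*}
F_{T\setminus I}(u/A)\leq\Big(\eta+\frac\mu4+2p\Big)F_T(u/A)+\Big(\frac9\mu+16\Big)p\,F_I(u)+\frac{Z_0}{2\mu}.
\end{align*}
By the choice of $p$, the first coefficient is at most $(1-\mu)/2$, and the second is at most $\mu/4$. Since $Z_0$ does not depend on $u$, condition (iii) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Let $\Delta=|J\triangle K|$, $m=m_l(J)+m_l(K)$ and $u=(u^J-u^K)/s$. By the Pythagorean identity for least squares on $J\cap K$, and by condition (i),
\begin{align*}
\sum_{i\in J\cap K}(u_i^J-u_i^{J\cap K})^2\leq\RSS(J)-\RSS(J\cap K)\leq s^2\{|J\setminus K|+m_l(J)\}.
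\end{align*}
The same holds with $J$ and $K$ exchanged. Hence $Q=\sum_{i\in J\cap K}u_i^2\leq2(\Delta+m)$.

We have $F_T\leq F_{J\cap K}+F_{T\setminus J}+F_{T\setminus K}$. Applying condition (iii) to both sets, we find that every $u'\in\U$ satisfies
\begin{align*}
\mu F_T(u'/A)\leq F_{J\cap K}(u'/A)+\frac\mu2F_{J\cup K}(u')+m.
\end{align*}
Let $\Phi_k=F_{J\cup K}(u/A^k)$. Taking $u'=u/A^{k-1}$ and using $A\geq2$, we get
\begin{align*}
\Phi_k\leq\frac12\Phi_{k-1}+\frac{4^{-k}Q+m}\mu,\qquad\Phi_0\leq\Delta+Q.
\end{align*}
Therefore
\begin{align*}
\Phi_\nu\leq2^{-\nu}\Big(\Phi_0+\frac Q\mu\Big)+\frac{2m}\mu\leq\rho(\Delta+m)+\frac{2m}\mu.
\end{align*}
By condition (ii), all but at most $m$ rows of $(J\triangle K)\cap T_{l+1}$ satisfy $|u_i|\geq(t/2-s)/s\geq A^\nu$. Each such row contributes one to $\Phi_\nu$. Hence
\begin{align*}
|(J\triangle K)\cap T_{l+1}|\leq m+\Phi_\nu\leq\rho\Delta+3m/\mu.\qquad\qedhere
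\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\alpha=2Ld/n$, so that $|T_L|\geq n/2$. Take $t^2=\gamma^{-1}\log(1/\varepsilon)$, so that $\varepsilon e^{\gamma t^2/2}=\sqrt\varepsilon$, and put $s=t/(4A^\nu)$. The set $T_L$ is not random. Under homogeneous contamination, $|I\cap T_L|/|T_L|$ therefore has mean $\bar c$ and variance at most $1/(2n)$. If $s\geq1$ and $\rho\leq1/2$, then \eqref{eq:master} gives
\begin{align*}
\Ebb|\widetilde c-\bar c|\leq C\Big(\frac1{\sqrt n}+\rho^L+e^{-\kappa n/(Ld)}+e^{-s^2/4}+\sqrt\varepsilon\Big).
\end{align*}

For the first statement, we have $t\geq\gamma^{-1/2}n^{a/2}$. We may assume that $n$ exceeds a constant depending on $a$, $\eta$ and $\gamma$, since the risk is at most one. Let $\nu=\lfloor\log t/(2\log A)\rfloor$ and $\theta=\log2/(2\log A)$. Then $s\geq\sqrt t/4\geq1$ and $\rho\leq(8/\mu)t^{-\theta}\leq1/2$. With $L=\lceil1/(a\theta)\rceil$, the terms $\rho^L$, $e^{-s^2/4}$ and $\sqrt\varepsilon$ are all $O(n^{-1/2})$.

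For the second statement, let $\nu=\lceil\log_2(8/\mu)\rceil$ and $L=\lceil\sqrt{n/d}\,\rceil$. Then $\rho\leq1/2$, and $e^{-s^2/4}$ is a fixed positive power of $\varepsilon$. This gives the bound when $s\geq1$. If $s<1$, then $\varepsilon$ is bounded below by a constant, and the bound is trivial.
\end{proof}

\begin{thebibliography}{99}
\bibitem{basu98}
A.~Basu, I.~R. Harris, N.~L. Hjort and M.~C. Jones.
Robust and efficient estimation by minimising a density power divergence.
\emph{Biometrika}, 85:549--559, 1998.

\bibitem{blm13}
S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem{ckmy21}
S.~Chen, F.~Koehler, A.~Moitra and M.~Yau.
Online and distribution-free robustness: regression and contextual bandits with Huber contamination.
In \emph{Proc.\ FOCS}, 2021.

\bibitem{cs89}
K.~L. Clarkson and P.~W. Shor.
Applications of random sampling in computational geometry, II.
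\emph{Discrete Comput.\ Geom.}, 4:387--421, 1989.

\bibitem{cohen15}
M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng and A.~Sidford.
Uniform sampling for matrix approximation.
In \emph{Proc.\ ITCS}, 2015.

\bibitem{dgkpx26}
I.~Diakonikolas, C.~Gao, D.~M. Kane, A.~Pensia and D.~Xie.
Robust regression with adaptive contamination in response: optimal rates and computational barriers.
arXiv:2604.04228, 2026.

\bibitem{fe08}
H.~Fujisawa and S.~Eguchi.
Robust parameter estimation with a small bias against heavy contamination.
\emph{J. Multivariate Anal.}, 99:2053--2081, 2008.

\bibitem{fam26}
M.~Fujisawa, M.~Adachi and T.~Matsubara.
Generalised robust Bayes for joint inference of model and contamination.
arXiv:2607.25665, 2026.

\bibitem{jincai07}
J.~Jin and T.~T. Cai.
Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons.
\emph{J. Amer.\ Statist.\ Assoc.}, 102:495--506, 2007.

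\bibitem{kf13}
T.~Kanamori and H.~Fujisawa.
Robust estimation under heavy contamination using enlarged models.
arXiv:1311.5301, 2013.

\bibitem{karger93}
D.~R. Karger.
Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm.
In \emph{Proc.\ SODA}, 1993.

\bibitem{kawashima23}
T.~Kawashima and H.~Fujisawa.
Robust regression against heavy heterogeneous contamination.
\emph{Metrika}, 86, 2023.

\bibitem{mn06}
P.~Massart and \'E.~N\'ed\'elec.
Risk bounds for statistical learning.
\emph{Ann.\ Statist.}, 34:2326--2366, 2006.

\bibitem{ns48}
J.~Neyman and E.~L. Scott.
Consistent estimates based on partially consistent observations.
\emph{Econometrica}, 16:1--32, 1948.

\bibitem{tropp12}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Found.\ Comput.\ Math.}, 12:389--434, 2012.
\end{thebibliography}

\end{document}
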